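\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\arc}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Truthfulness and Weighted Fairness with Binary Supermodular Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study mechanisms without money that divide $m$ indivisible chores among $n$ agents whose binary supermodular costs are private. For any number of agents and any rational weights, we give a polynomial time mechanism that is truthful in expectation, always minimizes the total cost, and is weighted proportional, exactly in expectation and up to one chore in every outcome. We then show that the two standard strengthenings of proportionality are out of reach. For every $n\ge 2$ and $m\ge 126n$, every Pareto optimal mechanism that is truthful in expectation has expected envy $\Omega(m/n^2)$ on some instance, and achieves no finite approximation of the maximin share. In particular, it cannot guarantee envy-freeness up to one chore when $m\ge 378n^2$. This separates chores from matroid rank goods that may be left unallocated. For two agents and sufficiently many chores, we also show that no deterministic mechanism matches our guarantees.
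\end{abstract}

\section{Introduction}\label{sec:intro}
A manager has a list of tasks, all of which must be done. She asks her staff which tasks they do not mind, and how many of each kind they can take on before the work becomes a burden. She then spreads the unwanted work evenly. Should the staff answer honestly?

Take two employees and four tasks. The first can do any two tasks at no cost, and the second minds every task. An even split of the burden gives the first employee three tasks, so that each employee has one unwanted task. If she instead claims to mind everything, she gets two tasks and bears no cost.

Preferences of this kind are called binary supermodular costs. When they are known to the manager, the problem is well understood. \citet{bnv} compute Pareto optimal allocations that are envy-free up to one chore (EF1), or maximin share fair, or Lorenz dominating. \citet{vzchores} optimize a broad family of weighted justice criteria, including weighted leximin and weighted $p$-mean malfare. The example shows that leximin, and $p$-mean malfare for $p>1$, can be manipulated however ties are broken. This is unlike the corresponding model for goods, matroid rank valuations. There, a leximin mechanism is truthful, Pareto optimal and EF1 \citep{bef}, and truthfulness extends to weighted criteria \citep{vzgeneral}. These mechanisms throw away unwanted items, which is not an option with chores.

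In this work, we ask how fair a truthful and Pareto optimal mechanism for binary supermodular chores can be. We find that proportionality is attainable, while envy-freeness and maximin share fairness are not.
\begin{itemize}
\item For any number of agents and any rational weights, there is a polynomial time mechanism that is truthful in expectation and always Pareto optimal. Each agent pays at most her weighted proportional share in expectation, and at most this share rounded up in every outcome (Theorem~\ref{thm:main}).
\item For every $n\ge2$ and $m\ge126n$, no Pareto optimal mechanism that is truthful in expectation is ex-ante envy-free or approximates the maximin share within a finite factor. For $m\ge378n^2$, none is EF1 (Theorem~\ref{thm:impossible}). We assume no symmetry of the mechanism and no bound on its running time.
\item For two agents with fixed weights, every deterministic, truthful and Pareto optimal mechanism exceeds some agent's proportional share by $\Omega(m)$ on some instance (Theorem~\ref{thm:det}). We leave the deterministic case open for $n\ge3$.
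\end{itemize}
Section~\ref{sec:relax} locates the source of the conflict. Without truthfulness, one lottery over Pareto optimal allocations is ex-ante envy-free, EF1 and maximin share fair. If a chore may be assigned to several agents, a deterministic mechanism is truthful, cost minimizing and EF1.

The closest earlier mechanisms for chores assume additive costs. For a class that contains binary additive costs, \citet{sunchen} give a mechanism that is truthful in expectation, Pareto optimal, ex-ante envy-free and EF1. They also use a four-chore example like the one above to rule out deterministic mechanisms that are truthful, Pareto optimal and equitable up to one chore. Theorem~\ref{thm:impossible} shows that their positive result fails once agents have quotas on groups of chores. For divisible chores with piecewise uniform costs, there are truthful and Pareto optimal mechanisms that are envy-free for two agents \citep{bhs}, or proportional for any number of agents \citep{francis}. On the negative side, \citet{bv} rule out truthful, Pareto optimal and maximin share fair mechanisms for matroid rank goods that are deterministic and index-oblivious. \citet{butao} show that truthfulness in expectation, Pareto optimality and bounded envy conflict for additive goods with three values. We know of no earlier truthful and Pareto optimal mechanism for binary supermodular chores with a fair share guarantee in every outcome.

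\section{Preliminaries}\label{sec:prelims}
We write $x^+$ for $\max\{x,0\}$, and $S+o$ and $S-o$ for the sets obtained from $S$ by adding and removing $o$. For a vector $d$ and a set $T$ of indices, $d(T)=\sum_{i\in T}d_i$.

The agents are $N=\{1,\dots,n\}$, and $O$ is a set of $m$ chores. Agent $i$ has a public rational weight $w_i>0$, with $w(N)=1$, and a private cost function $c_i:2^O\to\mathbb Z_{\ge0}$. Cost functions are \emph{binary supermodular}: $c_i(\emptyset)=0$, and for $o\notin S$ the marginal cost $c_i(S+o)-c_i(S)$ lies in $\{0,1\}$ and is nondecreasing in $S$. Algorithms access them by value queries. A \emph{profile} lists one cost function for each agent.

An \emph{allocation} $X=(X_1,\dots,X_n)$ is a tuple of disjoint bundles. It is \emph{complete} if the bundles cover $O$. A complete allocation is \emph{Pareto optimal} if no complete allocation lowers some agent's cost without raising another's. A bundle $S$ is \emph{clean} for $i$ if $c_i(S)=0$, and an allocation is clean if each bundle is clean for its owner.

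A \emph{mechanism} maps each reported profile of binary supermodular functions to a lottery over complete allocations. It is \emph{truthful in expectation} if, whatever the others report, each agent minimizes her expected true cost by reporting her true cost function. For deterministic mechanisms we simply say \emph{truthful}. A mechanism is Pareto optimal, or EF1, if all of its outcomes have that property for the reported profile.

\subsection{Justice Criteria}
We use three notions of fairness. The last two do not involve the weights.

\medskip
\noindent\textbf{Weighted Proportionality:} The proportional share of agent $i$ is $w_ic_i(O)$. A lottery is weighted proportional in expectation if $\E[c_i(X_i)]\le w_ic_i(O)$ for all $i$. We call an allocation weighted proportional up to one chore if $c_i(X_i)\le\lceil w_ic_i(O)\rceil$ for all $i$.

\medskip
\noindent\textbf{Envy-Freeness:} A lottery is ex-ante envy-free if $\E[c_i(X_i)]\le\E[c_i(X_j)]$ for all $i,j$. An allocation is EF1 if any envy of $i$ towards $j$ can be removed by deleting one chore from $X_i$. In our setting, every bundle of positive cost contains a chore whose deletion lowers the cost by one. Hence EF1 means that $c_i(X_i)\le c_i(X_j)+1$ for all $i,j$.

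\medskip
\noindent\textbf{Maximin Share:} $\MMS_i$ is the minimum of $\max_j c_i(S_j)$ over all partitions $(S_1,\dots,S_n)$ of $O$. An allocation approximates the maximin share within a factor $\tau$ if $c_i(X_i)\le\tau\MMS_i$ for all $i$. It is maximin share fair if this holds with $\tau=1$.

\medskip
With equal weights, the last two notions strengthen proportionality. Indeed, $\sum_jc_i(X_j)\le c_i(O)$ by supermodularity. Also, $\MMS_i\le\lceil c_i(O)/n\rceil$, as one sees by keeping a largest clean set together and spreading the other $c_i(O)$ chores evenly.

\subsection{Understanding Pareto Optimal Allocations}
The function $c_i$ is binary supermodular if and only if $r_i(S)=|S|-c_i(S)$ is a matroid rank function \citep[Lemma 2]{bnv}. The independent sets are the clean bundles, so $r_i(S)$ is the size of a largest clean subset of $S$. For all $S,K\subseteq O$, monotonicity gives
\begin{equation}\label{eq:basic}
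c_i(S)\ \ge\ c_i(S\cap K)\ \ge\ |S\cap K|-r_i(K).
\end{equation}
For $T\subseteq N$, let $R(T)$ be the largest total size of disjoint clean bundles for the agents in $T$. It depends only on the cost functions of these agents. We use the matroid union theorem in the following form.

\begin{theorem}[{\citealp[Chapter 42]{schrijver}}]\label{thm:union}
For every $T\subseteq N$,
\[R(T)=\min_{K\subseteq O}\Big(|O\setminus K|+\sum_{j\in T}r_j(K)\Big).\]
Disjoint clean bundles of total size $R(T)$, and a minimizing set $K$, can be found in polynomial time.
\end{theorem}

Let $D=m-R(N)$. Then $D=\max_K\big(|K|-\sum_{j\in N}r_j(K)\big)$, and we call a set $K$ that attains this maximum \emph{critical}. The next lemma shows that $D$ is the least possible total cost, and that it can be divided among the agents in any way. Parts (a) and (b) are essentially due to \citet{bnv} and \citet{vzchores}.

\begin{lemma}\label{lem:po}
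The following hold for every profile.
\begin{enumerate}
\item[(a)] Any bundles $X_1,\dots,X_n$ that cover $O$ have total cost at least $D$.
\item[(b)] Take a clean allocation of size $R(N)$ and hand out the $D$ remaining chores, $t_i$ of them to agent $i$. Then agent $i$ has cost exactly $t_i$.
\item[(c)] A complete allocation is Pareto optimal if and only if its total cost is $D$.
\item[(d)] If $X$ is Pareto optimal and $K$ is critical, then $c_i(X_i)=c_i(X_i\cap K)=|X_i\cap K|-r_i(K)$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply \eqref{eq:basic} to $X_i$ and a critical $K$, and sum over $i$. In (b), agent $i$ has cost at most $t_i$, and (a) forces equality. For (c), an allocation of total cost $D$ is Pareto optimal by (a). If the total cost of $X$ exceeds $D$, choose integers $0\le t_i\le c_i(X_i)$ with sum $D$. Then (b) gives an allocation that Pareto dominates $X$. In (d), the sum used for (a) is tight by (c), so every inequality in it is tight.
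\end{proof}

We also need clean allocations that respect a priority order. Their existence is an instance of Edmonds' greedy theorem for polymatroids \citep[Chapter 44]{schrijver}. We include a proof.

\begin{lemma}\label{lem:priority}
Given an ordering of $N$, one can compute in polynomial time a clean allocation $Y$ such that $\sum_{j\in P}|Y_j|=R(P)$ for every prefix $P$ of the ordering.
\end{lemma}
\begin{proof}
Let $K$ and $K'$ attain the minimum in Theorem~\ref{thm:union} for $T$ and $T'$. Use $K\cap K'$ to bound $R(T\cup T')$, and $K\cup K'$ to bound $R(T\cap T')$. Since each $r_j$ is monotone and submodular, this gives $R(T\cup T')+R(T\cap T')\le R(T)+R(T')$. Thus $R$ is submodular.

Let $Q_j$ be the set of agents before $j$, and put $\rho_j=R(Q_j+j)-R(Q_j)\ge0$. For $j\in T$ we have $\rho_j\le R((Q_j\cap T)+j)-R(Q_j\cap T)$. Summing over $j\in T$ gives $\rho(T)\le R(T)$.

Now consider the truncated matroids, with rank functions $\min\{\rho_j,r_j\}$. For any $K$, put $T=\{j:r_j(K)<\rho_j\}$. Then
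\[|O\setminus K|+\sum_{j\in N}\min\{\rho_j,r_j(K)\}\ \ge\ R(T)+\rho(N\setminus T)\ \ge\ \rho(N).\]
Theorem~\ref{thm:union}, applied to the truncations, yields disjoint clean bundles with $|Y_j|\le\rho_j$ and total size at least $\rho(N)$. Hence $|Y_j|=\rho_j$ for all $j$, as required.
\end{proof}

\section{Rotating Priority for Chores}\label{sec:mechanism}
Like the algorithms of \citet{bnv} and \citet{vzchores}, our mechanism computes a largest clean allocation and then hands out the remaining chores. Giving all of them to one random agent would be truthful, but very unfair to that agent. Splitting them is delicate, because a chore that an agent reports as costly may in fact be free for her.

Our starting point is that the \emph{size} of a bundle needs no verification. An agent's cost is the size of her bundle minus the number of chores in it that she can do for free. Under a priority order, lying cannot increase the second quantity. It therefore suffices to fix the first, and only in expectation. We aim to give agent $i$ a bundle of expected size $w_im$.

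Seat the agents around a circle. Let $\arc ij$ be the arc $\{i,i+1,\dots,j\}$, with indices modulo $n$, so that $\arc ii=\{i\}$ and $\arc i{i-1}=N$. Let $\sigma_s$ be the ordering $s,s+1,\dots,s-1$. We use $\sigma_s$ as the priority order with probability $w_s$. The \emph{balance} $d_i$ of agent $i$ is $w_im$ minus the expected size of her clean bundle. We would like her to take $d_i$ of the remaining chores.

A balance can be negative, however, and the resulting credit must go to other agents without giving them a reason to lie. We pass it backwards around the circle until it is used up. This produces nonnegative targets $q_i$, which we round by systematic sampling, as in \citet{grimmett}. Algorithm~\ref{alg:main} gives the details. Averaging marginal contributions over orderings comes from random-order values \citep{weber}, and our incentive argument is in the spirit of \citet{groves}, with expected bundle size in the role of money.

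\begin{algorithm}[ht]
\caption{Rotating Priority}\label{alg:main}
\DontPrintSemicolon
\lFor{$s\in N$}{$Y^s\gets$ the clean allocation of Lemma~\ref{lem:priority} for $\sigma_s$}
\lFor{$i\in N$}{$d_i\gets w_im-\sum_{s\in N}w_s|Y^s_i|$}
\lFor{$i\in N$}{$q_i\gets\big(\min_{j\in N}d(\arc ij)\big)^+$}
Draw $s\in N$ with probability $w_s$, and independently draw $\theta$ uniformly from $[0,1)$\;
\lFor{$i\in N$}{$t_i\gets\lfloor\theta+q_1+\dots+q_i\rfloor-\lfloor\theta+q_1+\dots+q_{i-1}\rfloor$}
Give each agent $i$ the bundle $Y^s_i$ and $t_i$ of the chores that $Y^s$ leaves unallocated\;
\end{algorithm}

\subsection{Analysis}
We begin by checking that the targets add up to the number of remaining chores.

\begin{lemma}\label{lem:sum}
The targets satisfy $q(N)=D$.
\end{lemma}
\begin{proof}
Each $Y^s$ has size $R(N)$, so $d(N)=D\ge0$. Extend $d$ periodically, and put $p_0=0$ and $p_a=d_1+\dots+d_a$. Then $p_{a+n}=p_a+D$. Hence $\mu_a=\min_{b\ge a}p_b$ is attained at some $b\le a+n-1$, and $\mu_n=\mu_0+D$. For $i\in N$ we have
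\[\min_jd(\arc ij)=\mu_i-p_{i-1}\qquad\text{and}\qquad\mu_{i-1}=\min\{p_{i-1},\mu_i\}.\]
Therefore $q_i=(\mu_i-p_{i-1})^+=\mu_i-\mu_{i-1}$. These terms sum to $\mu_n-\mu_0=D$.
\end{proof}

The next lemma is the reason for passing credit backwards. An agent can influence the total balance of an arc that starts with her only through prefixes that contain her.

\begin{lemma}\label{lem:arc}
Fix $i,j,s\in N$, and let $P$ be the shortest prefix of $\sigma_s$ that contains $\arc ij$. Then
\[R(P)-\sum_{h\in\arc ij}|Y^s_h|\]
does not depend on the report of agent $i$.
\end{lemma}
\begin{proof}
The expression equals the total size of the bundles $Y_h^s$ with $h\in P\setminus\arc ij$. Let $Q$ be the set of agents before $i$ in $\sigma_s$.

\textbf{Case 1:} $s=i$ or $s\notin\arc ij$. The arc is contiguous in $\sigma_s$ and begins with $i$. So $P\setminus\arc ij=Q$, and the expression equals $R(Q)$.

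\textbf{Case 2:} $s\in\arc ij-i$. The ordering begins with $\arc sj$ and ends with $\arc i{s-1}$, and these two sets partition $\arc ij$. So $P=N$ and $P\setminus\arc ij=Q\setminus\arc sj$. The expression equals $R(Q)-R(\arc sj)$.

In both cases, $R$ is evaluated only on sets that do not contain $i$.
\end{proof}

\begin{theorem}\label{thm:main}
For binary supermodular costs, any number of agents and any positive rational weights, Algorithm~\ref{alg:main} is truthful in expectation and Pareto optimal, and its lottery can be computed in polynomial time. Whatever the others report, a truthful agent $i$ has
\[\E[c_i(X_i)]\le w_ic_i(O),\qquad\text{and}\qquad c_i(X_i)\le\lceil w_ic_i(O)\rceil\ \text{ in every outcome.}\]
\end{theorem}
\begin{proof}
We have $t_i\in\{\lfloor q_i\rfloor,\lceil q_i\rceil\}$ and $\E[t_i]=q_i$. By Lemma~\ref{lem:sum}, $t(N)=D$. So the output is complete, and by Lemma~\ref{lem:po} it is Pareto optimal and agent $i$ has reported cost $t_i$. The vector $t$ takes at most $n$ values as $\theta$ varies. The lottery therefore has at most $n^2$ outcomes, which can be listed with their probabilities in polynomial time.

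Agent $i$ comes first in $\sigma_i$, so if she is truthful then $|Y^i_i|=r_i(O)$. Thus $d_i\le w_im-w_ir_i(O)=w_ic_i(O)$. Taking $j=i$ in the definition of $q_i$ gives $q_i\le d_i^+\le w_ic_i(O)$. Both fairness guarantees follow.

It remains to prove truthfulness. Fix the reports of all agents other than $i$. Unprimed symbols refer to the run in which $i$ reports her true function $c_i$, and primed symbols to a run in which she reports something else. We must show that $\E[c_i(X'_i)]\ge q_i$.

Choose $j$ to minimize $d'(\arc ij)$, so that $q'_i\ge d'(\arc ij)$. Let $P_s$ be the shortest prefix of $\sigma_s$ that contains $\arc ij$. Suppose that $s$ is drawn in the primed run. The bundles $Y'^{\,s}_h$ for $h\in P_s-i$ are clean for their owners, are disjoint from $X'_i$, and have total size $R'(P_s)-|Y'^{\,s}_i|$. Together with a largest subset of $X'_i$ that is clean for $c_i$, they are feasible in the definition of $R(P_s)$. Hence
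\[r_i(X'_i)+R'(P_s)-|Y'^{\,s}_i|\ \le\ R(P_s).\]
Since $|X'_i|=|Y'^{\,s}_i|+t'_i$, this says that
\begin{equation}\label{eq:lie}
c_i(X'_i)\ \ge\ t'_i+R'(P_s)-R(P_s).
\end{equation}
By Lemma~\ref{lem:arc},
\[\sum_sw_s\big(R'(P_s)-R(P_s)\big)=\sum_sw_s\sum_{h\in\arc ij}\big(|Y'^{\,s}_h|-|Y^s_h|\big)=d(\arc ij)-d'(\arc ij).\]
Taking expectations in \eqref{eq:lie} gives
\[\E[c_i(X'_i)]\ \ge\ q'_i+d(\arc ij)-d'(\arc ij)\ \ge\ d(\arc ij).\]
Costs are nonnegative, so $\E[c_i(X'_i)]\ge d(\arc ij)^+\ge q_i$.
\end{proof}

The mechanism is also truthful for risk-averse agents. Suppose that agent $i$ minimizes $\E[f(c_i(X_i))]$ for a convex nondecreasing $f$. Costs are integers, so we may take $f$ to be linear between consecutive integers. Telling the truth then yields exactly $f(q_i)$. By Jensen's inequality, any lie yields at least $f(\E[c_i(X'_i)])\ge f(q_i)$.

\section{Limits of Truthful Mechanisms for Chores}\label{sec:limits}
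We now show that proportionality in Theorem~\ref{thm:main} cannot be replaced by either of the other justice criteria, even approximately and even in expectation.

\begin{theorem}\label{thm:impossible}
Let $n\ge2$, $m\ge126n$ and $\varepsilon=\frac1{3n}\big\lfloor\frac m{126n}\big\rfloor$. For every mechanism for binary supermodular costs that is truthful in expectation and Pareto optimal, both of the following hold.
\begin{enumerate}
\item[(a)] At some profile, there are agents $i,j$ with $\E[c_i(X_i)]>\E[c_i(X_j)]+\varepsilon$.
\item[(b)] At some profile, there is an agent $i$ with $\MMS_i=0$ and $\E[c_i(X_i)]>\varepsilon$.
\end{enumerate}
In particular, the mechanism is not ex-ante envy-free and has no finite maximin share approximation. If $m\ge378n^2$, it is not EF1.
\end{theorem}

The proof starts from a profile at which two agents must share a burden of about $k$ chores. A chain of possible misreports shows that the first agent bears almost none of it. A second chain shows that the other agent bears at most about five sixths of it.

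\subsection{The Construction}
A \emph{quota function} is given by disjoint blocks of chores, each with an integer quota. Within each block, chores are free up to the quota and cost $1$ beyond it. Chores outside all blocks cost $1$. Such a function is binary supermodular, and its matroid is a partition matroid.

Let $k=6\lfloor m/(126n)\rfloor$, so that $\varepsilon=k/(18n)$. There are seven disjoint classes of chores $A,B,C,E,F,G,H$. Each class $T$ has a \emph{demand} $\delta_T$, which is $2k$ for $A$ and $E$, and $k$ for the others. Agent 1 has one of the quota functions $\alpha_0,\dots,\alpha_3$ in Table~\ref{tab:types}, and agent 2 has one of $\beta_0,\dots,\beta_4$.

\begin{table}[ht]
\centering
\begin{tabular}{ll@{\qquad\qquad}ll}
\toprule
\multicolumn{2}{l}{Agent 1}&\multicolumn{2}{l}{Agent 2}\\
\midrule
$\alpha_0$&$A{:}2,\ \ BC{:}1,\ \ EF{:}2$&$\beta_0$&$AB{:}1,\ \ C{:}1,\ \ FG{:}1,\ \ H{:}1$\\
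$\alpha_1$&$A{:}2,\ \ C{:}1,\ \ E{:}1,\ \ F{:}1$&$\beta_1$&$B{:}1,\ \ C{:}1,\ \ G{:}1,\ \ H{:}1$\\
$\alpha_2$&$A{:}2,\ \ B{:}1,\ \ E{:}2$&$\beta_2$&$A{:}1,\ \ C{:}1,\ \ F{:}1,\ \ H{:}1$\\
$\alpha_3$&$ABFGH{:}3,\ \ C{:}1,\ \ E{:}1$&$\beta_3$&$A{:}4/3,\ \ BCEFH{:}3$\\
&&$\beta_4$&$A{:}1,\ \ BCEFH{:}3,\ \ G{:}1/2$\\
\bottomrule
\end{tabular}
\caption{Blocks and quotas, in units of $k$. For example, $EF{:}2$ is the block $E\cup F$ with quota $2k$.}
\label{tab:types}
\end{table}

Agents $3,\dots,n$ are \emph{bystanders}, and always report the same quota function. We size the classes so that the demands are what remains after the bystanders fill their quotas. This is done in one way for each part of the theorem.

\medskip
\noindent\textbf{Envy instance:} The class $A$ has $2k$ chores, and each other class $T$ has $\delta_T+3k(n-2)$. There is also a set $Z$ of $3k(n-2)$ chores, which lies in no block of agents 1 and 2. Each bystander has the blocks $A\cup Z,B,C,E,F,G,H$, each with quota $3k$.

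\medskip
\noindent\textbf{Share instance:} Each class $T$ has $n\delta_T/2$ chores. Each bystander has each class $T$ as a block, with quota $\delta_T/2$.

\medskip
For $n=2$ the two instances coincide, and each class $T$ has $\delta_T$ chores. Both instances have at most $21kn\le m$ chores. We reach exactly $m$ by adding chores whose marginal cost is always $0$ under all of the functions above. These affect no cost, and we ignore them.

We name a profile by the functions of agents 1 and 2. Besides $(\alpha_0,\beta_0)$, we use
\begin{align*}
\text{the \emph{left} profiles}&\quad(\alpha_1,\beta_0),\ (\alpha_1,\beta_1),\ (\alpha_3,\beta_1),&&\text{for which we set }K=E,\\
\text{the \emph{right} profiles}&\quad(\alpha_0,\beta_2),\ (\alpha_2,\beta_2),\ (\alpha_2,\beta_3),\ (\alpha_2,\beta_4),&&\text{for which we set }K=G.
\end{align*}

\begin{lemma}\label{lem:structure}
In both instances, $D=k$ at all of these profiles, except that $D=k/2$ at $(\alpha_2,\beta_4)$. At a left or right profile, every Pareto optimal allocation $X$ satisfies:
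\begin{enumerate}
\item[(i)] $X_i\setminus K$ is clean for every agent $i$;
\item[(ii)] $|X_1\cap T|+|X_2\cap T|\ge\delta_T$ for each of the six classes $T\ne K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the bystanders fill their quotas, using $Z$ for the block $A\cup Z$ in the envy instance. This leaves $\delta_T$ chores of each class $T$.

At $(\alpha_0,\beta_0)$ and at the left profiles, give agent 1 a bundle with $2k$ chores of $A$ and $k$ each of $E,F$. Give agent 2 a bundle with $k$ each of $B,C,G,H$. This allocation is clean and leaves $k$ chores of $E$. At the right profiles, give agent 1 a bundle with $2k$ each of $A,E$ and $k$ of $B$. Give agent 2 a bundle with $k$ each of $C,F,H$. This is clean and leaves $k$ chores of $G$. Under $\beta_4$, agent 2 can also take $k/2$ of those. So $D$ is at most the stated value.

Conversely, at each left or right profile, $|K|$ exceeds the sum of all quotas on $K$ by the stated value. At $(\alpha_0,\beta_0)$ the same holds for the set $E\cup F\cup G$. This determines $D$ and shows that $K$ is critical.

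At a left or right profile, every block of every agent equals $K$ or is disjoint from $K$. Hence $c_i(X_i)=c_i(X_i\cap K)+c_i(X_i\setminus K)$, and (i) follows from Lemma~\ref{lem:po}(d). By (i), the bystanders respect their quotas outside $K$, and agents 1 and 2 hold no chore of $Z$. This gives (ii).
\end{proof}

\subsection{Analysis}
Fix one of the two instances, and a mechanism that is truthful in expectation and Pareto optimal. Let $u(\alpha,\beta)$ and $v(\alpha,\beta)$ be the expected costs of agents 1 and 2 when they truthfully report $(\alpha,\beta)$. Put $\gamma=(n-2)\varepsilon$.

We use Lemma~\ref{lem:structure} in the following way. If a class $T\ne K$ lies in no block of one of the first two agents, then the other holds at least $\delta_T$ chores of $T$. If the chores forced on her in this way fill the quota of a block, she holds nothing else from that block.

\begin{lemma}\label{lem:core}
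Suppose that every bystander has expected cost at most $\varepsilon$ at $(\alpha_0,\beta_0)$, $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$. Then
\[u(\alpha_3,\beta_1)+v(\alpha_2,\beta_2)\ \ge\ k-3\gamma.\]
\end{lemma}
\begin{proof}
We have $u+v\le k$ at all of our profiles, and $u+v\ge k-\gamma$ at the three in the hypothesis. Consider the following three misreports.

At $(\alpha_1,\beta_0)$, agent 2 must hold $k$ chores each of $B$ and $G$. These fill her blocks $AB$ and $FG$, so $X_2\setminus E$ is clean for $\beta_1$. Thus $\beta_1(X_2)=|X_2\cap E|=\beta_0(X_2)$ in every outcome. An agent with cost $\beta_1$ could report $\beta_0$, so
\begin{equation}\label{eq:m1}v(\alpha_1,\beta_1)\le v(\alpha_1,\beta_0).\end{equation}

At $(\alpha_3,\beta_1)$, agent 1 must hold $2k$ chores of $A$ and $k$ of $F$. These fill her block $ABFGH$, so $X_1\setminus E$ is clean for $\alpha_1$. The functions $\alpha_1$ and $\alpha_3$ have the same quota on $E$. Thus $\alpha_1(X_1)=\alpha_3(X_1)$, and
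\begin{equation}\label{eq:m2}u(\alpha_1,\beta_1)\le u(\alpha_3,\beta_1).\end{equation}

At $(\alpha_0,\beta_2)$, agent 1 must hold $k$ chores of $B$ and $2k$ of $E$. These fill her blocks $BC$ and $EF$, so $X_1\setminus G$ is clean for $\alpha_2$. Thus $\alpha_2(X_1)=|X_1\cap G|=\alpha_0(X_1)$, and
\begin{equation}\label{eq:m3}u(\alpha_2,\beta_2)\le u(\alpha_0,\beta_2).\end{equation}

Every set that is clean for $\alpha_1$ is clean for $\alpha_0$, so $\alpha_0\le\alpha_1$ on all bundles. Similarly, $\beta_0\le\beta_2$. Truthfulness therefore gives the first inequality in each of the following lines. The rest use \eqref{eq:m1}--\eqref{eq:m3} and the bounds on $u+v$:
\begin{align*}
u(\alpha_0,\beta_0)&\le u(\alpha_1,\beta_0)\le k-v(\alpha_1,\beta_0)\le k-v(\alpha_1,\beta_1)\le u(\alpha_1,\beta_1)+\gamma\le u(\alpha_3,\beta_1)+\gamma,\\
v(\alpha_0,\beta_0)&\le v(\alpha_0,\beta_2)\le k-u(\alpha_0,\beta_2)\le k-u(\alpha_2,\beta_2)\le v(\alpha_2,\beta_2)+\gamma.
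\end{align*}
Add the two lines and use $u(\alpha_0,\beta_0)+v(\alpha_0,\beta_0)\ge k-\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
At $(\alpha_2,\beta_3)$ and $(\alpha_2,\beta_4)$, agent 2 must hold $k$ chores each of $C,F,H$, which fill her block $BCEFH$. The rest of her bundle consists of $a=|X_2\cap A|$ chores of $A$ and $g=|X_2\cap G|$ chores of $G$. An agent with cost $\beta_2$ could make either report. So, with the expectation taken at either profile,
\begin{equation}\label{eq:m4}
v(\alpha_2,\beta_2)\le\E\big[g+(a-k)^+\big].
\end{equation}

\textbf{Part (a):} Use the envy instance, and suppose that expected envy never exceeds $\varepsilon$. At the three profiles in the hypothesis of Lemma~\ref{lem:core}, $X_1$ consists of a clean set and at most $k$ further chores. The clean set has at most $2k$ chores of each class and none of $Z$. Hence $X_1$ is clean for the bystanders, and each of them has expected cost at most $\varepsilon$. So Lemma~\ref{lem:core} applies.

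At $(\alpha_3,\beta_1)$, the set $X_2\setminus E$ has at most $k$ chores each of $B,C,G,H$ and nothing else. Moreover, $|X_2\cap E|=\beta_1(X_2)\le k$. So $X_2$ is clean for $\alpha_3$, and the envy bound gives $u(\alpha_3,\beta_1)\le\varepsilon$.

At $(\alpha_2,\beta_3)$, we have $0\le a\le4k/3$ and $\beta_3(X_2)=g$. Agent 1 holds at most $2k-a$ chores of $A$, because $|A|=2k$. She holds at most $k-g$ chores of $G$, because the total cost is $k$. Apart from these, she holds at most $k$ chores of $B$, at most $2k$ of $E$, and nothing else. Hence
\[\beta_3(X_1)\le(2k/3-a)^++k-g.\]
The envy bound for agent 2 now gives $2\,\E[g]\le k+\E[(2k/3-a)^+]+\varepsilon$. By \eqref{eq:m4},
\[v(\alpha_2,\beta_2)\le\frac{k+\varepsilon}2+\E\Big[\tfrac12(2k/3-a)^++(a-k)^+\Big]\le\frac{5k}6+\frac\varepsilon2.\]
The last step holds because at most one of the two terms in the brackets is positive, and each is at most $k/3$. Lemma~\ref{lem:core} yields $k/6\le3\gamma+3\varepsilon/2<3n\varepsilon=k/6$, a contradiction.

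\textbf{Part (b):} Use the share instance, and suppose that an agent with maximin share $0$ never has expected cost above $\varepsilon$. A quota function has maximin share $0$ if its blocks cover all chores and each block has size at most $n$ times its quota. This holds for the bystanders, for $\alpha_3$ and for $\beta_4$. So Lemma~\ref{lem:core} applies, and $u(\alpha_3,\beta_1)\le\varepsilon$.

At $(\alpha_2,\beta_4)$, we have $a\le k$ and $g\le\beta_4(X_2)+k/2$. By \eqref{eq:m4}, $v(\alpha_2,\beta_2)\le k/2+\varepsilon$. Lemma~\ref{lem:core} yields $k/2\le3\gamma+2\varepsilon<k/6$, a contradiction.

Finally, $m\ge378n^2$ implies $\varepsilon\ge1$, while an EF1 mechanism has expected envy at most $1$.
\end{proof}

Part (a) has a consequence for goods. \citet[Appendix F]{bef} show that a deterministic, truthful and welfare maximizing mechanism cannot both allocate all goods and be envy-free up to \emph{any} good. For matroid rank valuations, the obstacle remains under randomization and under EF1.

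\begin{corollary}
For two agents with matroid rank valuations and $m\ge1512$ goods, no mechanism that always allocates all goods is truthful in expectation, Pareto optimal, and either EF1 or ex-ante envy-free.
\end{corollary}
\begin{proof}
Given binary supermodular costs, the functions $f_i(S)=c_i(O)-c_i(O\setminus S)$ are matroid rank functions. Run the mechanism on them to obtain $(S_1,S_2)$, and assign the chores $X_i=O\setminus S_i$. Then $c_i(X_j)=c_i(O)-f_i(S_j)$ for all $i,j$. So truthfulness, Pareto optimality and the amount of envy are preserved, contradicting Theorem~\ref{thm:impossible}(a).
\end{proof}

\subsection{Deterministic Mechanisms}
We next show that Theorem~\ref{thm:main} needs randomization, already for two agents. Fix a deterministic, truthful and Pareto optimal mechanism for $n=2$. For $T\subseteq O$ and disjoint nonempty sets $P,Q\subseteq T$, consider the additive profile
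\[c_1(S)=|S\cap(T\setminus P)|,\qquad c_2(S)=|S\cap(T\setminus Q)|.\]
We call it $(T,P,Q)$, and write $x(T,P,Q)$ for the cost of agent 1. The total cost is $|U|$, where $U=T\setminus(P\cup Q)$.

\begin{lemma}\label{lem:neutral}
The value $x(T,P,Q)$ depends only on $T$, $|P|$ and $|Q|$.
\end{lemma}
\begin{proof}
Take $p\in P$, $q\in Q$ and $z\in U+q$. Put $P'=P-p+z$ and $Q'=Q-q+p$, and define $c'_1,c'_2,U'$ accordingly. Let $\hat c_1$ treat $\{p,z\}$ as a block with quota $1$, and treat all other chores as $c_1$ does. Let $\hat c_2$ treat $\{p,q\}$ as a block with quota $1$, and treat all other chores as $c_2$ does. Then $\hat c_i\le c_i$ and $\hat c_i\le c'_i$. Consider the profiles
\[(c_1,c_2),\quad(c_1,\hat c_2),\quad(\hat c_1,\hat c_2),\quad(\hat c_1,c'_2),\quad(c'_1,c'_2).\]
In each of them $r_1(T)=|P|$ and $r_2(T)=|Q|$, so $D\ge|U|$. Each is pointwise at most the first or the last, so $D=|U|$ throughout.

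We claim that the cost of agent 1 never rises along this sequence. For the second step, this follows from truthfulness and $\hat c_1\le c_1$. In the third step, the cost of agent 2 cannot fall, since $\hat c_2\le c'_2$.

For the first step, note that $U$ is critical at $(c_1,\hat c_2)$, and that both agents pay for every chore of $U$. By Lemma~\ref{lem:po}(d), both sets $X_i\setminus U$ are clean. So agent 2 holds $q$, and therefore does not hold $p$. Thus $c_2(X_2)=\hat c_2(X_2)$, and by truthfulness her cost cannot fall in the first step. For the last step, the same argument with $U'$ shows that at $(\hat c_1,c'_2)$ agent 1 holds $z$ and not $p$. Thus $c'_1(X_1)=\hat c_1(X_1)$, and her cost cannot rise.

We conclude that $x(T,P',Q')\le x(T,P,Q)$. If $z=q$, the move swaps two chores between $P$ and $Q$. Otherwise it rotates three chores among $P,Q,U$. Performing the move two or three times, respectively, restores the original sets, so equality holds. These swaps and rotations generate every exchange of two chores between two of the sets $P,Q,U$, which proves the lemma.
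\end{proof}

\begin{theorem}\label{thm:det}
Let $n=2$, $\ell=\lfloor(m-2)/3\rfloor$ and $w_{\min}=\min\{w_1,w_2\}$, and suppose that $w_{\min}\ell\ge1$. For every deterministic, truthful and Pareto optimal mechanism for binary supermodular costs, there are a profile and an agent $i$ with
\[c_i(X_i)\ \ge\ w_ic_i(O)+\frac{w_{\min}\ell-1}2.\]
\end{theorem}
\begin{proof}
Let $\eta$ be the largest value of $c_i(X_i)-w_ic_i(O)$ over all profiles and agents. Choose a set $T_0$ of $\ell+2$ chores, and distinct $p,q\in T_0$. At the profile $(T_0,\{p\},\{q\})$, some agent holds a set $S$ of $\ell$ chores outside $T_0$. The statement is symmetric in the agents, so assume that it is agent 2. Put $T=T_0\cup S$.

At $(T,\{p\},S+q)$, agent 2 has the same cost function as before. Agent 1 could repeat her earlier report and avoid $S$. Hence
\begin{equation}\label{eq:d1}
x(T,\{p\},S+q)\le x(T_0,\{p\},\{q\})\le w_1(\ell+1)+\eta.
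\end{equation}

At $(T,\{p\},\{q\})$, the total cost is $2\ell$, and agent 2 pays at most $w_2(2\ell+1)+\eta$. So agent 1 holds $p$, by Pareto optimality, and $y\ge2w_1\ell-w_2-\eta$ chores of $T-p-q$. Choose $U\subseteq T-p-q$ of size $\ell$ that contains $\min\{\ell,y\}$ of these chores. If agent 2 minds only the chores in $U+p$, she can make the same report and pay $\ell-\min\{\ell,y\}$. Hence
\begin{equation}\label{eq:d2}
x(T,\{p\},T\setminus(U+p))\ge\min\{\ell,y\}.
\end{equation}

Both $S+q$ and $T\setminus(U+p)$ have $\ell+1$ elements. By Lemma~\ref{lem:neutral}, the left sides of \eqref{eq:d1} and \eqref{eq:d2} are equal. If $y\ge\ell$, this gives $\eta\ge w_2\ell-w_1$. Otherwise it gives $2\eta\ge w_1\ell-1$. Either bound proves the theorem.
\end{proof}

\section{Relaxing the Requirements}\label{sec:relax}
The justice criteria in Theorem~\ref{thm:impossible} do not conflict with Pareto optimality, or with each other. \citet{bnv} obtain EF1 and maximin share fairness by separate algorithms. We obtain both at once, together with ex-ante envy-freeness. For binary additive costs, \citet{lwz} combine ex-ante envy-freeness with a stronger envy guarantee in every outcome. Both results of this section equalize bundle sizes rather than costs, in the manner of the uniform rule of \citet{sprumont}.

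\begin{prop}
For known binary supermodular costs, one can compute in polynomial time an ex-ante envy-free lottery in which every outcome is Pareto optimal, EF1 and maximin share fair.
\end{prop}
\begin{proof}
If $D=0$, return a complete clean allocation. Otherwise, find a critical set $K$, and choose $\lambda$ so that the numbers $q_i=(\lambda-r_i(K))^+$ sum to $D$. Round them to integers $t_i$ as in Algorithm~\ref{alg:main}. Complete a largest clean allocation by giving $t_i$ further chores to agent $i$. By Lemma~\ref{lem:po}, the outcome is Pareto optimal, $c_i(X_i)=t_i$ and $|X_i\cap K|=r_i(K)+t_i$. In particular, every $|X_j\cap K|$ is always at least $\lfloor\lambda\rfloor$, and is at least $\lambda$ in expectation. Summing over $j$ gives $|K|\ge n\lambda$.

An agent with $q_i=0$ pays nothing. If $q_i>0$, then \eqref{eq:basic} gives $\E[c_i(X_j)]\ge q_i=\E[t_i]$ and $c_i(X_j)\ge\lfloor q_i\rfloor\ge t_i-1$. Moreover, every partition into $n$ bundles has a bundle with at least $\lceil\lambda\rceil$ chores of $K$. So $\MMS_i\ge\lceil q_i\rceil\ge t_i$.
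\end{proof}

Truthful mechanisms for goods discard items, so that an agent gains nothing by hiding her interest in them. The analogue for chores is to assign a chore more than once, a relaxation studied for additive costs by \citet{surplus}. It removes the conflict with EF1.

\begin{prop}
Suppose that bundles must cover $O$ but may overlap. Then there is a deterministic polynomial time mechanism for binary supermodular costs that is truthful, is EF1, and has the minimum total cost $D$.
\end{prop}
\begin{proof}
Compute a largest clean allocation $Y$, and let $L$ be the set of $D$ remaining chores. Extend each $Y_i$ to a clean set of size $r_i(O)$. These sets avoid $L$, because $Y$ is largest. Hand out the chores of $L$ one at a time, each to an agent with a smallest current bundle, breaking ties in favor of the lower index. Let $X_i$ be the final bundles and $t_i=|X_i\cap L|$. We have $c_i(X_i)\le t_i$, and Lemma~\ref{lem:po}(a) forces equality.

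An agent with $t_i=0$ has no envy and no reason to lie, so suppose that $t_i>0$. Put $b=|X_i|=r_i(O)+t_i$. When $i$ received her last chore, she was chosen with a bundle of size $b-1$. Hence, in the lexicographic order,
\begin{equation}\label{eq:lex}
(b-1,i)<(|X_j|,j)\qquad\text{for all }j\ne i.
\end{equation}
In particular, $c_i(X_j)\ge|X_j|-r_i(O)\ge t_i-1$, which proves EF1.

Now let $i$ misreport, and use primes for the resulting run. If $|X'_i|\ge b$, then $c_i(X'_i)\ge b-r_i(O)=t_i$. Otherwise, her bundle has size at most $b-1$ throughout. Each $j\ne i$ starts with a bundle of the same size as before, and by \eqref{eq:lex} is never chosen once it has size $|X_j|$. So $c_j(X'_j)\le t'_j\le t_j$. Lemma~\ref{lem:po}(a), applied to the profile in which $i$ is truthful, gives $c_i(X'_i)\ge D-\sum_{j\ne i}t_j=t_i$.
\end{proof}

\end{document}
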